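\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\begin{document}

\title{A short construction of $\varphi$-families of probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vigelis and Cavalcante made the positive probability densities into a
$C^{\infty}$-Banach manifold whose connected components are
$\varphi$-families. Here $\varphi$ is a convex, increasing bijection of
$\R$ onto $(0,\infty)$, which may depend measurably on the sample point and
is subject to an integrability condition. We give a shorter proof of their
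theorem, under the same assumptions on $\varphi$ and for any
$\sigma$-finite measure. A single convexity estimate yields the equivalence
of the Musielak--Orlicz norms within a family, and from it we read off the
openness of the coordinate domains and the compatibility of the
parametrizations. For differentiable $\varphi$, we also obtain the formula
for the $\varphi$-divergence without the Implicit Function Theorem.
\end{abstract}

\section{Introduction}

Fix a $\sigma$-finite measure space $(T,\Sigma,\mu)$. Write $L^{0}$ for the
real measurable functions on $T$ modulo null sets, $\E[\cdot]$ for the
integral against $\mu$, and
\[
\mathcal{P}_{\mu}=\{p\in L^{0}:p>0,\ \E[p]=1\}
\]
for the set of positive probability densities.

Pistone and Sempi \cite{PS} turned $\mathcal{P}_{\mu}$ into a Banach
manifold, parametrizing the densities around $p$ by
$u\mapsto e^{u}p/\E[e^{u}p]$ with $u$ in an exponential Orlicz space; see
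also \cite{PR,CP,G}. Vigelis and Cavalcante \cite{VC} carried the
construction over to any function $\varphi$ that satisfies conditions
(a1)--(a4) below. Their \emph{$\varphi$-family}
$\mathcal{F}_{c}^{\varphi}$, centered at the density $\varphi(t,c(t))$,
consists of the densities
\begin{equation}
\bphi_{c}(u)(t)=\varphi\bigl(t,c(t)+u(t)-\psi_{c}(u)u_{0}(t)\bigr),
\qquad u\in\mathcal{B}_{c}^{\varphi}.\label{eq:param}
\end{equation}
The set $\mathcal{B}_{c}^{\varphi}$ lies in a Musielak--Orlicz space
$L_{c}^{\varphi}$, the function $u_{0}$ is fixed, and the number
$\psi_{c}(u)$ normalizes the integral. Their main theorem
\cite[Propositions 7 and 8]{VC} has two assertions. First, two families that
meet are equal, and their Musielak--Orlicz spaces coincide with equivalent
norms. Second, the maps \eqref{eq:param} form a $C^{\infty}$-atlas on
$\mathcal{P}_{\mu}$.

The proof in \cite{VC}, the only one we know for general $\varphi$, uses
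separate convexity arguments for the openness of the domains (Lemma 2
there), the existence of $\psi_{c}$ (Proposition 3), and the comparison of
the spaces (Proposition 4 and Lemma 5). It then proves the equality of the
families by changing coordinates (Lemma 6), and it refers to
\cite[Theorem 8.5]{M} for the equivalence of the norms.

We shorten the proof by normalizing last. Consider the convex set
$\mathcal{D}$ of all $a\in L^{0}$ for which $\varphi(t,a(t))$ is integrable.
For $a,b\in\mathcal{D}$ we show directly that
\begin{equation}
\text{the segment $[a,b]$ extends past both ends within }\mathcal{D}
\quad\Longleftrightarrow\quad L_{a}^{\varphi}=L_{b}^{\varphi},
\label{eq:criterion}
\end{equation}
by an inequality that also compares the two norms. The right-hand side is
plainly an equivalence relation, so any point of a class can serve as its
center. This takes the place of the other estimates. Openness need only be
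checked at the center, where the unit ball suffices. A $\varphi$-family is
the image of the normalized points of a class, so two families are equal or
disjoint. For differentiable $\varphi$, the derivative of $\psi_{c}$ too
need only be found at the center. The only theorem we take from the theory
of Musielak--Orlicz spaces is that they are Banach spaces. The
non-atomicity of $\mu$, assumed in \cite{VC}, is not needed.

Our contribution is the proof; the statement \eqref{eq:criterion} is not
claimed as new. For general $\varphi$ it can be deduced from
\cite[Proposition 4]{VC}, and open arcs in $\varphi$-families are studied in
\cite{AVVC}. For the exponential function it is in
\cite[Proposition 4]{P} and \cite[Theorem 4.7]{SST}. The proof in \cite{SST}
takes from \cite{CP} the transitivity of connection by open arcs, the
forward implication, and the equivalence of the norms. Our inequality
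\eqref{eq:key} is a quantitative form of the convex hull argument in
\cite[Proposition 4]{VC}; for the exponential case compare
\cite[Section 4.1]{ChP}. The splitting by sign in the converse implication
occurs in \cite[Proposition 4]{VC} and \cite[Proposition 4.6]{SST}. Dividing
a convex set into classes by extending segments is the classical
decomposition into Gleason parts \cite{BW,BB}. None of these results is
assumed below.

Section \ref{sec:spaces} introduces the spaces, and Section \ref{sec:param}
recalls the objects defined in \cite{VC}. The main theorem is proved in
Section \ref{sec:construction}. Section \ref{sec:divergence} treats the
divergence.

\section{Musielak--Orlicz spaces}\label{sec:spaces}

Throughout, $\varphi\colon T\times\R\to(0,\infty)$ is a function such that
\begin{itemize}
\item[(a1)] $\varphi(t,\cdot)$ is convex and strictly increasing, for
a.e.\ $t$;
\item[(a2)] $\varphi(t,\cdot)$ tends to $0$ at $-\infty$ and to $\infty$ at
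$+\infty$, for a.e.\ $t$;
\item[(a3)] $\varphi(\cdot,x)$ is measurable, for each $x\in\R$.
\end{itemize}
These are the conditions of \cite{VC}, with the values at $\pm\infty$
written as limits. The operator $\bphi(a)(t)=\varphi(t,a(t))$ is a bijection
from $L^{0}$ onto the positive functions in $L^{0}$. Its inverse preserves
measurability because $\{\bphi^{-1}(p)<x\}=\{p<\varphi(\cdot,x)\}$. Put
\[
M(a)=\E[\bphi(a)],\qquad
\mathcal{D}=\{a\in L^{0}:M(a)<\infty\},\qquad
\mathcal{S}=\{a\in L^{0}:M(a)=1\}.
\]
Then $\bphi$ identifies $\mathcal{S}$ with $\mathcal{P}_{\mu}$. The
functional $M$ is convex and increasing, the set $\mathcal{D}$ is convex,
and
\begin{equation}
M(\max\{a,b\})\leq M(a)+M(b).\label{eq:max}
\end{equation}

For $c\in\mathcal{D}$, the Musielak--Orlicz function
$\varphi(t,c(t)+x)-\varphi(t,c(t))$, $x\geq0$, has the modular
\[
I_{c}(v)=M(c+|v|)-M(c),\qquad v\in L^{0}.
\]
The \emph{Musielak--Orlicz space} $L_{c}^{\varphi}$ consists of the
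functions $v$ with $I_{c}(\lambda v)<\infty$ for some $\lambda>0$. The
\emph{Morse--Transue space} $E_{c}^{\varphi}$ consists of those for which
this holds for every $\lambda>0$. Under the Luxemburg norm
\[
\|v\|_{c}=\inf\{\lambda>0:I_{c}(v/\lambda)\leq1\},
\]
$L_{c}^{\varphi}$ is a Banach space \cite[Theorem 7.7]{M}. Since
$I_{c}(sv)\leq sI_{c}(v)$ for $0<s\leq1$, the definition of the norm gives
\begin{gather}
\|v\|_{c}\leq\max\{1,I_{c}(v)\},\label{eq:norm1}\\
\|v\|_{c}<1\quad\Longrightarrow\quad
I_{c}(v)\leq I_{c}(rv)\leq1\ \text{ for some }r>1.\label{eq:norm2}
\end{gather}
By monotonicity and \eqref{eq:max}, the function $c+|v|=\max\{c+v,c-v\}$ is
in $\mathcal{D}$ exactly when both $c+v$ and $c-v$ are. Therefore
\begin{equation}
\begin{aligned}
L_{c}^{\varphi}&=\{v\in L^{0}:c+\lambda v\in\mathcal{D}
\text{ for all real $\lambda$ near }0\},\\
E_{c}^{\varphi}&=\{v\in L^{0}:c+\lambda v\in\mathcal{D}
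\text{ for all real }\lambda\}.
\end{aligned}\label{eq:directions}
\end{equation}

\section{The parametrizations}\label{sec:param}

A \emph{$C^{\infty}$-atlas} on a set is a collection of injections of open
subsets of Banach spaces into that set, such that the images cover the set
and each transition map is a $C^{\infty}$-isomorphism between open sets
\cite{L}. The set then has a unique topology in which the images are open
and the injections are homeomorphisms onto them.

To define the atlas of \cite{VC}, we assume from now on that a positive
function $u_{0}\in L^{0}$ is given such that
\begin{itemize}
\item[(a4)] $M(c+\lambda u_{0})<\infty$ for all $c\in\mathcal{S}$ and
$\lambda>0$.
\end{itemize}
In other words, $u_{0}\in E_{c}^{\varphi}$ for every $c\in\mathcal{S}$.

Let $c\in\mathcal{S}$, and let $\bphi_{+}'(c)(t)$ be the right derivative of
$\varphi(t,\cdot)$ at $c(t)$. It is measurable, being a limit of difference
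quotients. By (a1) it is positive and satisfies
\begin{equation}
v\,\bphi_{+}'(c)\leq\bphi(c+v)-\bphi(c),\qquad v\in L^{0}.
\label{eq:tangent}
\end{equation}
In particular, $\E[|v|\bphi_{+}'(c)]\leq I_{c}(v)\leq1$ when $\|v\|_{c}<1$.
Hence
\[
\ell_{c}(v)=\frac{\E[v\,\bphi_{+}'(c)]}{\E[u_{0}\,\bphi_{+}'(c)]}
\]
is a bounded linear functional on $L_{c}^{\varphi}$, with
$\ell_{c}(u_{0})=1$. Its kernel $B_{c}^{\varphi}$ is a Banach space, and
\[
\pi_{c}(v)=v-\ell_{c}(v)u_{0}
\]
is a bounded projection of $L_{c}^{\varphi}$ onto $B_{c}^{\varphi}$ that
annihilates $u_{0}$. Set
\[
\mathcal{K}_{c}^{\varphi}=\{u\in L_{c}^{\varphi}:c+\lambda u\in\mathcal{D}
\text{ for all $\lambda$ in a neighborhood of }[0,1]\},\qquad
\mathcal{B}_{c}^{\varphi}=B_{c}^{\varphi}\cap\mathcal{K}_{c}^{\varphi}.
\]
Both sets contain $0$, and both are convex because $\mathcal{D}$ is.

For $u\in\mathcal{K}_{c}^{\varphi}$, the value $\psi_{c}(u)$ of the
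\emph{normalizing function} is the real number such that
$c+u-\psi_{c}(u)u_{0}\in\mathcal{S}$. Lemma \ref{lem:lines} will show that
there is exactly one such number. Formula \eqref{eq:param} then defines a
map $\bphi_{c}\colon\mathcal{B}_{c}^{\varphi}\to\mathcal{P}_{\mu}$, whose
image is $\mathcal{F}_{c}^{\varphi}$.

\begin{example}\label{ex:exp}
Take $\varphi(t,x)=e^{x}$, $u_{0}=1$ and $p=e^{c}$. Then
$I_{c}(v)=\E[(e^{|v|}-1)p]$, $\ell_{c}(v)=\E[vp]$ and
$\psi_{c}(u)=\log\E[e^{u}p]$. The maps $\bphi_{c}$ are the parametrizations
of the exponential statistical manifold.
\end{example}

\section{Construction of the $\varphi$-families}\label{sec:construction}

For $a,b\in\mathcal{D}$, write $a\sim b$ if $a+\lambda(b-a)\in\mathcal{D}$
for all $\lambda$ in a neighborhood of $[0,1]$. This relation is symmetric.

\begin{lem}\label{lem:key}
Let $a,b\in\mathcal{D}$. Then $a\sim b$ if and only if
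$L_{a}^{\varphi}=L_{b}^{\varphi}$ as sets. In that case the norms
$\|\cdot\|_{a}$ and $\|\cdot\|_{b}$ are equivalent, and
$E_{a}^{\varphi}=E_{b}^{\varphi}$.
\end{lem}

\begin{proof}
Let $a\sim b$. Since the segment extends past $b$, we have
$b=\theta a+(1-\theta)z$ for some $z\in\mathcal{D}$ and $\theta\in(0,1)$.
Then $b+\theta|v|=\theta(a+|v|)+(1-\theta)z$, and since $M$ is convex and
non-negative,
\begin{equation}
M(b+\theta|v|)\leq M(a+|v|)+M(z),\qquad v\in L^{0}.\label{eq:key}
\end{equation}
Applied to the multiples of $v$, this gives
$L_{a}^{\varphi}\subseteq L_{b}^{\varphi}$ and
$E_{a}^{\varphi}\subseteq E_{b}^{\varphi}$. If $\|v\|_{a}<1$, the right-hand
side is at most $C=1+M(a)+M(z)$ by \eqref{eq:norm2}, so
$\|\theta v\|_{b}\leq C$ by \eqref{eq:norm1}. Thus
$\|\cdot\|_{b}\leq(C/\theta)\|\cdot\|_{a}$. Exchanging $a$ and $b$ gives the
reverse inclusions and the reverse bound.

Now let $L_{a}^{\varphi}=L_{b}^{\varphi}$. By \eqref{eq:max}, the function
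\[
\max\{a,b\}=a+(b-a)^{+}=b+(a-b)^{+}
\]
is in $\mathcal{D}$, so $(b-a)^{+}\in L_{a}^{\varphi}$ and
$(a-b)^{+}\in L_{b}^{\varphi}$. Their difference $b-a$ lies in the common
space. By \eqref{eq:directions}, used at $a$ and at $b$, we have
$a+\lambda(b-a)\in\mathcal{D}$ for $\lambda$ near $0$ and for $\lambda$ near
$1$. As $\mathcal{D}$ is convex, $a\sim b$.
\end{proof}

In particular, $\sim$ is an equivalence relation. By \eqref{eq:directions},
the requirement $u\in L_{c}^{\varphi}$ in the definition of
$\mathcal{K}_{c}^{\varphi}$ is automatic. So the class of $c\in\mathcal{S}$
is
\begin{equation}
[c]=c+\mathcal{K}_{c}^{\varphi}
=\{b\in\mathcal{D}:L_{b}^{\varphi}=L_{c}^{\varphi}\}.\label{eq:class}
\end{equation}

\begin{lem}\label{lem:lines}
Let $c\in\mathcal{S}$. Then $\mathcal{K}_{c}^{\varphi}$ is open in
$L_{c}^{\varphi}$. For each $b\in[c]$, the line $b+\R u_{0}$ lies in $[c]$
and meets $\mathcal{S}$ in exactly one point.
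\end{lem}

\begin{proof}
Let $b\in[c]$. If $\|v\|_{b}<1$, then \eqref{eq:norm2} gives $r>1$ with
$b+\lambda v\in\mathcal{D}$ for $|\lambda|\leq r$, so $b+v\sim b\sim c$.
Thus $[c]$ contains the open unit ball of $\|\cdot\|_{b}$ centered at $b$.
This norm is equivalent to $\|\cdot\|_{c}$, and openness follows.

By (a4) and Lemma \ref{lem:key}, $u_{0}\in E_{c}^{\varphi}=E_{b}^{\varphi}$.
So the whole line $b+\R u_{0}$ lies in $\mathcal{D}$, and all its points are
therefore equivalent to $b$. The function $\lambda\mapsto M(b+\lambda u_{0})$
is finite and convex, hence continuous, and it is strictly increasing. By
(a2) and dominated and monotone convergence, its limits at $-\infty$ and
$+\infty$ are $0$ and $\infty$. It takes the value $1$ exactly once.
\end{proof}

The theorem of Vigelis and Cavalcante now follows by moving along these
lines.

\begin{thm}\label{thm:main}
Assume \textup{(a1)--(a4)}, and let $c,c_{1},c_{2}\in\mathcal{S}$.
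\begin{itemize}
\item[\textup{(i)}] The function $\psi_{c}$ is well defined on
$\mathcal{K}_{c}^{\varphi}$ and non-negative on $\mathcal{B}_{c}^{\varphi}$.
The set $\mathcal{B}_{c}^{\varphi}$ is open in $B_{c}^{\varphi}$, and
$\bphi_{c}$ maps it bijectively onto
\[
\mathcal{F}_{c}^{\varphi}
=\{\bphi(b):b\in\mathcal{S},\ L_{b}^{\varphi}=L_{c}^{\varphi}\}.
\]
\item[\textup{(ii)}] If $\mathcal{F}_{c_{1}}^{\varphi}$ and
$\mathcal{F}_{c_{2}}^{\varphi}$ meet, then they are equal, and
$L_{c_{1}}^{\varphi}=L_{c_{2}}^{\varphi}$ with equivalent norms. The
transition map from $\mathcal{B}_{c_{1}}^{\varphi}$ onto
$\mathcal{B}_{c_{2}}^{\varphi}$ is
\begin{equation}
\bphi_{c_{2}}^{-1}\circ\bphi_{c_{1}}(w)=\pi_{c_{2}}(c_{1}-c_{2}+w).
\label{eq:transition}
\end{equation}
\item[\textup{(iii)}] The pairs $(\mathcal{B}_{c}^{\varphi},\bphi_{c})$,
$c\in\mathcal{S}$, form a $C^{\infty}$-atlas on $\mathcal{P}_{\mu}$. The
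connected components of this manifold are the $\varphi$-families.
\end{itemize}
\end{thm}

\begin{proof}
(i) Lemma \ref{lem:lines} shows that $\psi_{c}$ is well defined and that
$\mathcal{B}_{c}^{\varphi}$ is open in $B_{c}^{\varphi}$. For
$v=u-\psi_{c}(u)u_{0}$, the right-hand side of \eqref{eq:tangent} has
integral $0$. Hence
\begin{equation}
\ell_{c}(u)\leq\psi_{c}(u),\qquad u\in\mathcal{K}_{c}^{\varphi},
\label{eq:support}
\end{equation}
and so $\psi_{c}\geq0$ on $\mathcal{B}_{c}^{\varphi}$.

By Lemma \ref{lem:lines}, the class $[c]\subseteq c+L_{c}^{\varphi}$ is a
disjoint union of lines parallel to $u_{0}$, each containing one point $b$
of $\mathcal{S}$. Since $\ell_{c}(u_{0})=1$, the line through $b$ also
contains exactly one point of $c+B_{c}^{\varphi}$, namely $c+\pi_{c}(b-c)$.
Matching these two points on each line shows that
$u\mapsto c+u-\psi_{c}(u)u_{0}$ is a bijection from
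$\mathcal{B}_{c}^{\varphi}$ onto $[c]\cap\mathcal{S}$, with inverse
$b\mapsto\pi_{c}(b-c)$. Composing with $\bphi$ and using \eqref{eq:class}
proves (i).

(ii) If $\bphi(b)$ belongs to both families, then
$L_{c_{1}}^{\varphi}=L_{b}^{\varphi}=L_{c_{2}}^{\varphi}$ by (i). So the
families are equal by (i), the norms are equivalent by Lemma \ref{lem:key},
and $c_{1}-c_{2}\in L_{c_{2}}^{\varphi}$ by \eqref{eq:class}. The inverse
found in (i) sends $c_{1}+w-\psi_{c_{1}}(w)u_{0}$ to
$\pi_{c_{2}}(c_{1}-c_{2}+w)$, because $\pi_{c_{2}}(u_{0})=0$.

(iii) The families cover $\mathcal{P}_{\mu}$, since $\bphi_{c}(0)=\bphi(c)$.
By (ii), each transition map is a bijection between open sets and is the
restriction of a continuous affine map. The same holds for its inverse, so
it is a $C^{\infty}$-isomorphism. Finally, the families partition
$\mathcal{P}_{\mu}$ into open sets, each homeomorphic to a convex set. They
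are therefore the connected components.
\end{proof}

\section{Divergence}\label{sec:divergence}

Moving the center also gives the results on the divergence in
\cite[Lemmas 9--11]{VC}. There, and in \cite[Proposition 4]{MP} for a class
of functions of linear growth, the normalizing function is differentiated
with the Implicit Function Theorem. Here it is enough to show that
\eqref{eq:support} is sharp to first order at $0$.

\begin{prop}\label{pro:derivative}
Assume \textup{(a1)--(a4)}, and let $c\in\mathcal{S}$. Then $\psi_{c}$ is
convex on $\mathcal{K}_{c}^{\varphi}$. If $\varphi(t,\cdot)$ is
differentiable for a.e.\ $t$, then $\psi_{c}$ is G\^ateaux-differentiable at
every $u\in\mathcal{K}_{c}^{\varphi}$, with
\[
\partial\psi_{c}(u)=\ell_{a},\qquad\text{where }a=c+u-\psi_{c}(u)u_{0}.
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:lines}, $[a]=[c]$, and this class is invariant under
translation by $\R u_{0}$. So $\ell_{a}$ is bounded on $L_{c}^{\varphi}$,
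and $\mathcal{K}_{a}^{\varphi}=\mathcal{K}_{c}^{\varphi}-u$. The uniqueness
of the normalizing constant and \eqref{eq:support} give
\begin{equation}
\psi_{c}(u+h)-\psi_{c}(u)=\psi_{a}(h)\geq\ell_{a}(h),
\qquad h\in\mathcal{K}_{a}^{\varphi}.\label{eq:recenter}
\end{equation}
Thus $\psi_{c}$ has a supporting affine function at each point, and is
convex.

Suppose that $\varphi(t,\cdot)$ is differentiable. Fix $h\in L_{a}^{\varphi}$
and $k>\ell_{a}(h)$, and put $w=h-ku_{0}$. The quotients
$(\bphi(a+sw)-\bphi(a))/s$ are integrable for small $s>0$. As
$s\downarrow0$ they decrease to $w\bphi'(a)$, whose integral is negative
because $\ell_{a}(w)<0$. By monotone convergence, $M(a+sh-sku_{0})<1$ for
small $s>0$. For such $s$, taken small enough that
$sh\in\mathcal{K}_{a}^{\varphi}$, we obtain
\[
\ell_{a}(h)\leq\frac{\psi_{a}(sh)}{s}<k.
\]
Since $k>\ell_{a}(h)$ was arbitrary, $\psi_{a}(sh)/s\to\ell_{a}(h)$ as
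$s\downarrow0$. Replacing $h$ by $-h$ gives the same limit as $s\uparrow0$,
and \eqref{eq:recenter} completes the proof.
\end{proof}

Continue to assume that $\varphi(t,\cdot)$ is differentiable. For
$u,v\in\mathcal{B}_{c}^{\varphi}$, write $p=\bphi_{c}(u)=\bphi(a)$ and
$q=\bphi_{c}(v)=\bphi(b)$. The \emph{$\varphi$-divergence} of these two
densities is the Bregman divergence
\[
D_{\varphi}(p\,\|\,q)=\psi_{c}(v)-\psi_{c}(u)-\partial\psi_{c}(u)(v-u).
\]
Since $a-b=u-v+(\psi_{c}(v)-\psi_{c}(u))u_{0}$ and $\ell_{a}(u_{0})=1$,
Proposition \ref{pro:derivative} yields
\[
D_{\varphi}(p\,\|\,q)=\ell_{a}(a-b)
=\frac{\E\bigl[(\bphi^{-1}(p)-\bphi^{-1}(q))/(\bphi^{-1})'(p)\bigr]}
{\E\bigl[u_{0}/(\bphi^{-1})'(p)\bigr]}.
\]
This is the formula of \cite{VC}. The center $c$ does not appear in it, so
every parametrization of the family gives the same divergence. The numerator
equals the integral of $\bphi(b)-\bphi(a)-(b-a)\bphi'(a)$, which is
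non-negative by \eqref{eq:tangent}. If $\varphi(t,\cdot)$ is also strictly
convex for a.e.\ $t$, this integral vanishes only when $p=q$. In the setting
of Example \ref{ex:exp}, the formula becomes the Kullback--Leibler
divergence $\E[p\log(p/q)]$.

\end{document}
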